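# The Approximation Threshold of Metric Capacitated Star Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the approximability of maximum capacitated star packing when the edge weights satisfy the triangle inequality. Let $\rho=0.76803\ldots$ be the positive root of $\rho=1-e^{-\rho}/2$. For every fixed $\varepsilon>0$ and arbitrary positive star sizes, we give a randomized polynomial time algorithm with expected ratio $\rho-\varepsilon$. No such algorithm has ratio $\rho+\varepsilon$ unless NP = RP. The best ratio previously known was $\frac12$.

**Key Words.** Star packing, Triangle inequality, Approximation algorithm, Hardness of approximation.

## 1. Introduction

In MAXIMUM CAPACITATED STAR PACKING we are given a complete graph on a set $V$ of $n$ vertices, non-negative edge weights $w$, and positive integers $c_1,\dots,c_p$ with sum $m=n-p$. We must partition $V$ into $p$ stars, the $i$th having a center and $c_i$ leaves, so that the total weight of the edges is as large as possible. We call $c_i$ the *size* of the star. The problem is *metric* if $w$ satisfies the triangle inequality.

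The problem was posed by Arkin, Hassin, Rubinstein, and Sviridenko [1] as a companion to the transportation problem with a permutable supply vector. In both problems the capacities are prescribed and their locations are to be chosen. Star packing has the further difficulty that centers and leaves compete for the same vertices.

**Previous Work.** The ratios obtained in [1] are $\frac12$ for bipartite graphs, $\frac13$ for general weights, and $\frac12$ for the metric problem. Their metric algorithm places centers on a greedy matching and distributes the leaves arbitrarily, and its analysis is tight. We know of no later improvement for arbitrary sizes. The metric problem is a special case of metric maximum quadratic assignment, for which ratios $\frac14$ [2] and $(e-1)/2e$ [12] are known.

When every size is 2 the problem is maximum 3-path packing. The best metric ratio we know for this case is $\frac34$, due to Li and Yu [11] (see also [14]). A recent algorithm for weighted 3-set packing [13] gives $\frac23-\varepsilon$ for it without the triangle inequality.

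**Our Results.** Let $\rho=0.768039\ldots$ be the positive root of $\rho=1-e^{-\rho}/2$. For the metric problem and every fixed $\varepsilon>0$ we prove that:

- A randomized polynomial time algorithm returns a packing of expected weight at least $\rho-\varepsilon$ times the optimum, for all positive sizes (Theorem 11).
- A ratio of $\rho+\varepsilon$ is impossible unless P = NP, or NP = RP for randomized algorithms (Theorem 12).

The algorithm also improves the ratio for metric 3-path packing. The hardness result uses large stars and does not apply to that special case. The exponent of the running time depends on $\varepsilon$.

The constant arises as follows. Sample a fraction $\rho$ of the stars of a fractional packing, and let each vertex accept one of the stars that ask for it. When the stars are large, this keeps a fraction $1-e^{-\rho}$ of the edges. Fill the open leaf positions, which we call *slots*, with random unused vertices $z$. Since $w(u,z)+w(j,z)\ge w(u,j)$, a lost edge $(u,j)$ is paid for by one slot at each of its ends. The slot at the center $u$ is already there. A slot at $j$ is obtained by moving an unsampled star to an unused leaf. To reach ratio $\rho$ we need $\rho-(1-e^{-\rho})$ such slots per edge, and we have $1-\rho$. These numbers are equal.

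Small stars upset this balance, because a vertex used as a center is lost as a leaf. Two further ideas restore it. First, a lost edge can also be paid for by leaving both of its ends unused. Second, a basic fractional packing has at most $n+o(n)$ stars in its support. Hence numerous small stars must have substantial fractional values, and they collide less often than Poisson samples do.

We use configuration LP rounding as in [7], and fair resolution of conflicts in the sense of Feige and Vondrák [6]. Paying for edges through the triangle inequality goes back to [1] and [10]. The hardness proof builds a metric from Feige's coverage instances [5], in the manner of Guha and Khuller [9].

## 2. A Fractional Packing

We use the constants
$$\delta=1-\rho=0.231960\ldots,\qquad \gamma=e^{-\rho}=2\delta=0.463921\ldots,\qquad \nu=1/e-\delta=0.135918\ldots.$$
Note that $1-\gamma=2\rho-1$ and $m\ge n/2$.

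Let $1/\varepsilon$ be a sufficiently large integer. The notation $O(\cdot)$ hides absolute constants, and $o(n)$ refers to fixed $\varepsilon$. We assume that $n$ is large in terms of $\varepsilon$, since otherwise we can enumerate. We ignore the rounding of real numbers, whose effect can be made exponentially small.

### 2.1. *Guessing*

Let $OPT$ be the optimal weight. Choose $v_0$ to minimize $\sum_v w(v,v_0)$, and put $r_v=w(v,v_0)$.

**LEMMA 1.** *We have $\sum_v r_v\le 2\,OPT$. For any distinct vertices $u_1,\dots,u_p$ we have $\sum_i c_ir_{u_i}\le 3\,OPT$.*

PROOF. Let $\bar w$ be the average edge weight. A random packing shows that $m\bar w\le OPT$, and $\sum_v r_v\le(n-1)\bar w$. For the second claim, take any packing with these centers and sum $r_u\le w(u,j)+r_j$ over its edges. □

Fix an optimal packing. Let $\eta_1=\varepsilon^3$ and $\eta_{k+1}=\eta_k^4$. By averaging, for some $k\le1/\varepsilon$ the stars with sizes in $(\eta_{k+1}n,\eta_kn]$ have total size at most $2\varepsilon n$ and total weight at most $2\varepsilon\,OPT$. Put $\eta=\eta_k$ and $\kappa=\eta^4n\le\varepsilon^{12}n$.

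A star is *small* if its size is at most $\kappa$, *large* if its size exceeds $\eta n$, and *medium* otherwise. Medium and large stars are called *fixed*. A star of size 1 is a *unit* star, and $p_1$ is the number of unit stars. Let $R(c)$ be the number of small stars of size at least $c$. A small star of size $c$ is *pinned* if $R(c)\le\varepsilon^{-7}$.

We guess $k$, the centers $u_i$ of the fixed and pinned stars, and the leaf of each pinned unit star. There are polynomially many guesses. We try them all and analyze the correct one. Let $m_0$ be the total size of the small stars.

**LEMMA 2.** *If $m_0<\varepsilon n$, a packing of weight $(1-O(\varepsilon))OPT$ can be found in polynomial time.*

PROOF. The large stars have total size at least $n/4$. Suppose there are $q$ of them, and apply Lemma 1 with their centers at the $q$ vertices of greatest $r_v$. These vertices have total $r$-value at most $3\,OPT/(\eta n)$, and every other vertex has $r_v\le12\,OPT/n$. The small stars of the optimum therefore weigh at most
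$$3\kappa\,OPT/(\eta n)+24m_0\,OPT/n=O(\varepsilon)OPT.$$
Assign leaves optimally to the guessed fixed centers by solving a transportation problem, and complete the packing arbitrarily. □

From now on $m_0\ge\varepsilon n$.

### 2.2. *The Linear Program*

Let $V'$ be the set of vertices other than the fixed centers. A *configuration* $C$ is a star in $V'$ whose size $|C|$ is that of some small star. For now a unit configuration is just an edge, without a designated center.

We use a variable $y_C\ge0$ for each configuration, and a variable $z_{ij}\ge0$ for each fixed star $i$ and each $j\in V'$. We maximize
$$\sum_C w(C)y_C+\sum_{i\text{ large}}\sum_j w(u_i,j)z_{ij}$$
subject to the following constraints:

- The configurations of size $c$ have total value equal to the number of small stars of size $c$.
- $\sum_j z_{ij}=c_i$ for every fixed star $i$.
- $\sum_{C\ni v}y_C+\sum_iz_{iv}=1$ for every $v\in V'$.
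- For a pinned non-unit star $i$, the configurations of size $c_i$ centered at $u_i$ have total value 1. The edge of a pinned unit star has value 1.

The optimal value $LP$ is at least $(1-2\varepsilon)OPT$. Once the unit configurations have been given centers, let $x_v$ be the total value of the configurations centered at $v$.

**LEMMA 3.** *In polynomial time, with probability $1-o(1)$, we can find an optimal solution with at most $n+o(n)$ configurations in its support, and centers for its unit configurations, such that*
$$\sum_vx_v^2\ \ge\ \frac{p^2}{n}+\frac{p_1^2}{3n}+\frac13\sum_{|C|=1}y_C^2-o(n).\tag{1}$$

PROOF. Dual separation amounts to choosing the best $c$ leaves for a given center, so the ellipsoid method applies [8]. Fix $z$ and pass to a basic optimal $y$. There are at most $\sqrt{2n}$ distinct sizes, and hence at most $n+o(n)$ constraints.

Order $V'$ at random, and make the earlier end of each unit configuration its center. The indicator that $v$ precedes a given neighbor has variance $1/4$. Two such indicators at $v$ have covariance $1/12$. Therefore
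$$\operatorname{Var}x_v=\frac16\sum_{|C|=1,\,C\ni v}y_C^2+\frac1{12}\Big(\sum_{|C|=1,\,C\ni v}y_C\Big)^2 .$$
Also $\sum_v\mathbb E\,x_v=p-o(n)$. The Cauchy–Schwarz inequality now gives (1) in expectation. The left side of (1) lies in $[0,n]$, so the best of $n^2$ trials is within 1 of its expectation with high probability. □

An *arc* is either a pair $a=(C,j)$, where $j$ is a leaf of $C$, or a *fixed* arc $a=(i,j)$. Its mass $y_a$ is $y_C$ or $z_{ij}$, respectively. It goes from the center (its *tail*) to $j$ (its *head*). Arcs of unit configurations are *unit* arcs, and all other arcs are *long*. The total mass of the arcs is $m$.

For $v\in V'$, let $in(v)$ be the set of arcs entering $v$, and let $out(v)$ be the set of long arcs leaving $v$. Write $x_v=x'_v+x''_v$, where $x''_v$ is the contribution of the unit configurations. Put
$$\ell_v=y(in(v))=1-x_v,\qquad D_v=y(out(v))\ge2x'_v .$$
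We omit the subscript $v$ when it is clear.

## 3. Plans

In this section we decide how often each arc is kept, and how the rest of its target $\rho y_a$ is paid for. The weights play no role here.

### 3.1. *Definition*

Let $(t,t')$ be a point on the segment from $(\rho,\frac14)$ to $(1,1)$. Put $t_a=t$ for long arcs and $t_a=t'$ for unit arcs. Consider the following *experiment*.

Every $v\in V'$ independently *picks* at most one configuration centered at $v$. It picks a non-unit $C$ with probability $ty_C$, and a unit $C$ with probability $t'y_C$.

A vertex that has not picked a non-unit configuration then *selects* at most one available *item*. The items at $v$ are the arcs of $in(v)$ and a symbol $*$. An arc is available if it is fixed or its configuration was picked. The symbol $*$ is available if $v$ picked a unit configuration.

A long arc is *kept* if its head selects it. A unit arc is *kept* if its head selects it and its tail selects $*$. The kept arcs form vertex-disjoint stars.

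For a set $S$ of items at $v$, let $\Pi_S$ be the product of $1-t_ay_a$ over the arcs in $S$. Define
$$f_v(S)=\begin{cases}(1-tx')(1-\Pi_S)&\text{if } *\notin S,\\ t'x''+(1-tx'-t'x'')(1-\Pi_S)&\text{if } *\in S.\end{cases}$$
This would be the probability that $v$ can select an item of $S$ if the arcs were available independently with probabilities $t_ay_a$. Hence $f_v$ is monotone and submodular. The true probability is at least $f_v(S)$, because fixed arcs are always available and different configurations with the same center exclude each other.

A *plan* consists of $(t,t')$, a non-negative vector $g^v$ on the items at each $v$, and non-negative numbers $\mu_a,\sigma_a,h_a$ for the long arcs. It must satisfy the following conditions.

- **(P1)** $g^v(S)\le f_v(S)$ for all $v$ and $S$, and $g_a\le\rho y_a$ for every arc.
- **(P2)** $g_a+\mu_a+\sigma_a+h_a=\rho y_a$ for every long arc. If $a$ is fixed, then $\mu_a=0$ and $h_a\ge(1-t)y_a$.
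- **(P3)** For every $v$, $\ \mu(out(v))\le\delta-(t-\rho)x'_v$ and $\sigma(in(v))\le\mu(out(v))+(t-\rho)D_v$.

The vector $g^v$ will give the selection probabilities. The part $\mu_a$ will be paid for by leaving both ends of $a$ unused. The parts $\sigma_a$ and $h_a$ will be paid for by slots at both ends. For $\sigma_a$ the slot at the head belongs to the head's own star, and for $h_a$ it belongs to a spare star that is moved there.

Let $|g^v|$ denote the sum of the coordinates of $g^v$. The surplus of kept arcs and the surplus of spare capacity are measured by
$$K=\sum_v\big(|g^v|-t'x''_v\big)-(1-\gamma)m,$$
$$P=\sum_{a\text{ long}}\big((1-t)y_a-h_a\big)+\sum_{a\text{ unit}}(y_a-g_a).$$
We want a plan in which both are essentially non-negative.

**LEMMA 4.** *A convex combination of plans is a plan.*

PROOF. It suffices to show that $f_v(S)$ is concave along the segment. A product of non-negative, decreasing, convex functions has the same properties, so $1-\Pi_S$ is non-negative, increasing, and concave. Its product with a non-negative decreasing linear function is concave. □

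### 3.2. *A Plan with Spare Capacity*

**LEMMA 5.** *There is a plan with $P\ge0$ and $K+P/2\ge0$.*

PROOF. Take $(t,t')=(\rho,\frac14)$. The function $G(\lambda)=(1-e^{-\lambda})/\lambda$ is decreasing and convex, and $G(\rho)=0.6979\ldots$. At a vertex $v$ put
$$\alpha_v=\Big(1-\rho x'-\frac{x''}4\Big)\,G\Big(\sum_{a\in in(v)}t_ay_a\Big).$$
Let $g_*=x''/4$. For an arc $a\in in(v)$, let $g_a=\alpha_vy_a/4$ if $a$ is a unit arc, and $g_a=\min\{1-\gamma,\rho\alpha_v\}\,y_a$ otherwise. Condition (P1) holds because $G$ is decreasing and $\Pi_S\le\exp(-\sum_{a\in S}t_ay_a)$.

For a long arc let $\sigma_a=(1-\gamma)y_a-g_a$ and $h_a=\delta y_a-\mu_a$. Here $\mu_a=\delta y_a\min\{1,1/D_u\}$ if $a\in out(u)$, and $\mu_a=0$ if $a$ is fixed. Then (P2) holds, and
$$\delta\ \ge\ \mu(out(v))\ \ge\ 2\delta\min\{x',\tfrac12\}.\tag{2}$$

The argument of $G$ in $\alpha_v$ is at most $\rho\ell$. Hence $\sigma(in(v))\le\max\{0,T\}$, where
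$$T=(1-\gamma)\ell-\Big(1-\rho x'-\frac{x''}4\Big)(1-e^{-\rho\ell}).$$
We claim that
$$T\le\delta x'\qquad\text{and}\qquad T\le\rho(1-\gamma)x'\ell.\tag{3}$$
For fixed $\ell$, both inequalities are linear in $(x',x'')$ on the segment $x'+x''=1-\ell$. It is therefore enough to check its two ends.

Suppose $x'=0$. Convexity of $G$ gives
$$G(\rho\ell)\ge G(\rho)+(G(\rho)-\gamma)x''\ge G(\rho)(1+x''/3).$$
Since $(1-x''/4)(1+x''/3)\ge1$ and $\rho G(\rho)=1-\gamma$, we get $T\le0$.

Suppose $x''=0$. The function $(1-\rho x)(1-e^{-\rho(1-x)})$ equals $1-\gamma$ at 0, and its derivative is $-\rho+\rho^2xe^{-\rho(1-x)}\ge-\rho$. This gives the first inequality. The second follows from $1-e^{-\rho\ell}\ge(1-\gamma)\ell$. This proves (3).

The second bound in (3) is at most $\rho(1-\gamma)/4<0.103<\delta/2$. So (2) and (3) imply (P3).

We have $P=\sum_{a\text{ long}}\mu_a+\sum_{a\text{ unit}}(y_a-g_a)\ge0$. Let $\ell''_v$ be the mass of the unit arcs entering $v$. Then
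$$K+\frac P2=\sum_v\Big[\frac{\mu(out(v))}2-\sigma(in(v))-\ell''_v\Big(\frac12-\gamma-\frac{\alpha_v}8\Big)\Big],$$
where $\frac12-\gamma<0.0361$.

If $x'\le\frac12$, then $\alpha_v\ge(1-\frac\rho2-\frac18)G(\rho)>0.33$, and the bracket is at least $\delta x'-\sigma(in(v))\ge0$. If $x'>\frac12$, then $\ell''_v\le\frac12$ and $\alpha_v\ge\delta G(\rho)>0.16$. The bracket is then at least $\delta/2-0.103-0.0081>0$. □

### 3.3. *A Plan with Many Kept Arcs*

Let $\varphi(y)=(1-y)^{1/y}$, with $\varphi(0)=1/e$.

**LEMMA 6.** *On $[0,1]$ the function $\varphi$ is at most $1/e$, and*
$$\varphi(y)\le0.3804-0.252y,\qquad\varphi(y)\le L(y):=0.37169-0.22y.$$

PROOF. Write $\varphi=e^{-\psi}$, where $\psi(y)=\sum_{k\ge0}y^k/(k+1)\ge1$. The coefficient of $y^k$ in $(\psi')^2$ is
$$\sum_{i+j=k}\frac{(i+1)(j+1)}{(i+2)(j+2)}\le\frac{(k+1)(k+2)}{k+3},$$
and the right side is the coefficient of $y^k$ in $\psi''$. Hence $\varphi''=((\psi')^2-\psi'')\varphi\le0$. The two bounds now follow from the tangents at $1/3$ and $1/5$. At these points $(\varphi,\varphi')$ equals $(8/27,\,-0.25209\ldots)$ and $(0.32768,\,-0.22000\ldots)$, respectively. □

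**LEMMA 7.** *There is a plan with $K\ge0$ and $K+P/2\ge-o(n)$.*

PROOF. Take $t=t'=1$. We construct the plan and then prove the two inequalities.

*Construction.* The vectors satisfying (P1) at $v$ form a polymatroid, so all its maximal vectors have the same coordinate sum [3]. We exhibit two vectors in this polymatroid.

The first equals $(1-e^{x'-1})y_a$ on long arcs and 0 on the other items. It is feasible because $G$ is decreasing and $\ell\le1-x'$.

For the second, put
$$q_v=\max\Big\{\ell\prod_{a\in in(v)}(1-y_a),\ \delta\ell\Big\}.$$
The vector equals $x''$ on $*$ and $(1-q_v/\ell)y_a\le\rho y_a$ on each arc. To check feasibility, let $S\subseteq in(v)$. Then
$$1-\Pi_S\ge\Pi_S\,y(S),\qquad \Pi_S-\Pi_{in(v)}\le\Pi_S\,y(in(v)\setminus S).$$
Together these give $y(S)(1-\Pi_{in(v)})\le\ell(1-\Pi_S)$, as required.

Let $g^v$ be a maximal vector dominating the first vector. Comparison with the second gives $|g^v|\ge x''+\ell-q_v$. Hence
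$$K\ge\gamma m-\sum_vq_v.\tag{4}$$

For a long arc put $\sigma_a=\max\{0,\rho y_a-g_a-\nu y_a\}$. Then
$$\sigma(in(v))\le(1-x')(e^{x'-1}-1/e)\le x'/e\le\delta D_v.$$
The remainder $\rho y_a-g_a-\sigma_a$ is at most $\nu y_a$. If $a\in out(u)$, assign a fraction $\min\{1,\delta(1-x'_u)/(\nu D_u)\}$ of the remainder to $\mu_a$ and the rest to $h_a$. If $a$ is fixed, assign all of it to $h_a$. Conditions (P2) and (P3) hold, and
$$h(out(u))\le\max\{0,\ \nu D_u-\delta(1-x'_u)\}.\tag{5}$$

The numbers $x_v$ and $y_a$, $a\in in(v)$, sum to 1. The weighted arithmetic–geometric mean inequality therefore gives
$$q_v\le x_v\varphi(x_v)+\sum_{a\in in(v)}y_a\max\{\varphi(y_a),\delta\}.\tag{6}$$

*Proof that $K\ge0$.* For $0\le\tau\le0.35$ and $0\le y\le1$ we have
$$y\max\{\varphi(y),\delta\}\le0.3804y-0.252(2\tau y-\tau^2).\tag{7}$$
For the term $\varphi(y)$ this follows from Lemma 6 and $y^2\ge2\tau y-\tau^2$. For the term $\delta$ it follows from $2\tau y-\tau^2\le0.5775y$.

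In (6), apply (7) with $\tau=0.35$ to the unit arcs, with $\tau=2/7$ to two arcs of each non-unit configuration, and with $\tau=0$ to all other arcs. Bound $x_v\varphi(x_v)$ by $0.3804x_v-0.252x_v^2$ and use (1), again with $y_C^2\ge0.7y_C-0.35^2$. This gives $\sum_vq_v\le0.3804n-0.252Z+o(n)$, where
$$Z=\frac{p^2}n+\frac{p_1^2}{3n}+\sum_{|C|=1}\Big(\frac{14}{15}y_C-0.1634\Big)+\sum_{|C|\ge2}\Big(\frac87y_C-0.1634\Big).$$
The sums range over the support, which has at most $n+o(n)$ members. Put $X=p/n$ and $X_1=p_1/n$. Since $X_1^2/3-\frac{22}{105}X_1\ge-0.033$, we obtain
$$Z/n\ge X^2+\tfrac87X-0.1964-o(1).$$
Now $m/n=1-X$, so (4) gives
$$K/n\ge0.0340-0.176X+0.252X^2-o(1)\ge0.003-o(1).$$

*Proof that $K+P/2\ge-o(n)$.* By (P1), $P\ge\delta p_1-\sum_ah_a$. By (5),
$$\frac{h(out(v))}2\le\max\{0,\ 0.252x_v-0.1159\}+\frac\nu2\sum(|C|-2)y_C,$$
where the sum is over the non-unit configurations centered at $v$.

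We combine the first term with the term $x_v\varphi(x_v)$ of (6). For $0<x\le1$,
$$\varphi(x)+0.252-\frac{0.1159}x\le0.6324-2\sqrt{0.252\cdot0.1159}<0.291 .$$
Since $L$ is decreasing, the two terms together are at most $\sum y_CA(y_C)$, summed over all configurations centered at $v$, where $A(y)=\max\{L(y),0.291\}$.

Let $A'(y)=\max\{\varphi(y),\delta\}$, and note that $A'(y)\le1/e$ and $A'(y)\le\max\{L(y),\delta\}$. By (4) and (6), the quantity $-(K+P/2)$ is at most the sum of the following costs:

- $y(1/e+\nu/2-\gamma)$ for a fixed arc of mass $y$;
- $y\,[A(y)+cA'(y)+(c-2)\nu/2-c\gamma]$ for a configuration of size $c\ge2$ and value $y$;
- $y\,[A(y)+A'(y)-\delta/2-\gamma]$ for a unit configuration of value $y$.

Add $0.028y$ to the cost of each fixed arc, and $0.028(c+1)y$ to the cost of each configuration of size $c$. The total added is $0.028|V'|$.

We have $1/e+\nu/2-\gamma+0.028<0$. Thus fixed arcs now have non-positive cost, and among the sizes $c\ge2$ the worst is $c=2$. The table bounds the new costs in the three possible cases.

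| bounds on $A,\ A'$ | $c=2$ | $c=1$ |
|---|---|---|
| $L,\ L$ | $y(0.27123-0.66y)<0.0279$ | $y(0.21948-0.44y)<0.0274$ |
| $0.291,\ L$ | $y(0.191-0.44y)<0.021$ | $y(0.139-0.22y)<0.022$ |
| $0.291,\ \delta$ | $\le0$ | $\le0$ |

Every configuration thus has new cost at most $0.028$. There are at most $n+o(n)$ configurations, so
$$-(K+P/2)\le0.028(n+o(n))-0.028|V'|=o(n).\qquad\square$$

**COROLLARY 8.** *A plan with $P\ge0$ and $K\ge-o(n)$ can be computed in polynomial time.*

PROOF. If the plan of Lemma 7 has $P\ge0$, use it. Otherwise take the convex combination of the two plans for which $P=0$. Both $K$ and $P$ are linear, so this plan has $K=K+P/2\ge-o(n)$. A maximal vector of a polymatroid dominating a given vector can be found in polynomial time [8]. □

## 4. From a Plan to a Packing

### 4.1. *Selection Rules*

Fix the plan of Corollary 8. At each $v$, the true probability that some item of $S$ can be selected is a polymatroid rank function of $S$ that dominates $f_v$. The maximal vertices of this polymatroid are the selection probabilities of priority orders. So $g^v$ is dominated by a convex combination of polynomially many priority orders, which can be computed in polynomial time [3], [8]. By drawing an order and then rejecting the chosen item with a suitable probability, $v$ selects each non-fixed item with exactly its prescribed probability.

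If $v$ may select but has selected none of these items, it may take a fixed arc. This event has probability at least the total mass of the fixed arcs entering $v$. We can therefore arrange that each fixed arc is selected with probability exactly $\rho y_a$. We do so, and reset $\sigma_a=h_a=0$ on the fixed arcs.

Let $k_a$ be the probability that $a$ is kept, and let $k=\sum_ak_a$. For a unit arc, $k_a\le g_a$. This probability is computable, since once the two priority orders are given it is a product over the vertices. For unit arcs put $\mu_a=\rho y_a-k_a$ and $\sigma_a=h_a=0$. Now $k_a+\mu_a+\sigma_a+h_a=\rho y_a$ for every arc.

With sums over all arcs incident to $v$, define
$$\bar b_v=\sum_{a\ni v}\mu_a,\qquad\bar s_v=\sum_{a\ni v}(\sigma_a+h_a),\qquad\bar h_v=h(in(v)).$$
A vertex of $V'$ is *free* if it picked no non-unit configuration and lies on no kept arc. Let $F_v$ be the probability that $v$ is free. The *own slots* of $v$ are the unfilled leaf positions of the non-unit configuration that it picked, if any. Let $\bar o_v$ be their expected number.

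**LEMMA 9.**

(i) *For all $z,z'\in V$,*
$$\sum_ak_aw(a)+\sum_v\bar s_vw(v,z)+\sum_v\bar b_vw(v,z')\ge\rho\,LP,$$
*where the first sum omits the arcs of medium stars.*

(ii) *$\sum_v(\bar s_v+\bar b_v)\le m-k+o(n)$, and $m-k\ge\delta m$.*

(iii) *$\bar s_v-\bar h_v\le\bar o_v$ and $\bar b_v+\bar h_v\le F_v$ for every $v\in V'$.*

(iv) *$\sum_v\bar h_v\le m_0-W$, where $W$ is the expected total size of the picked non-unit configurations and the kept unit configurations.*

PROOF. Part (i) is the triangle inequality, applied to every arc.

For (ii), a unit arc that is selected by its head is lost only if its tail does not select $*$. Hence
$$k\ge\sum_v(|g^v|-t'x''_v)\ge(2\rho-1)m-o(n).$$
The sum in (ii) equals $2(\rho m-k)$, and $k\le\rho m$. Both claims follow.

For (iii), (P2) and (P3) give
$$\bar o_v=(\mu+\sigma+h)(out(v))+(t-\rho)D_v\ge(\sigma+h)(out(v))+\sigma(in(v))=\bar s_v-\bar h_v .$$
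Next consider the arcs entering $v$ together with the unit arcs leaving it. They have mass $1-x'_v$. Let $k'$ be the sum of their values $k_a$. Then $F_v=1-tx'_v-k'$, while
$$\bar b_v+\bar h_v\le\rho(1-x'_v)-k'+\mu(out(v)).$$
The first inequality of (P3) finishes the proof of (iii).

Part (iv) follows from $P\ge0$, because each fixed arc had $h_a\ge(1-t)y_a$ before it was reset. □

### 4.2. *The Algorithm*

Algorithm Complete is given in Figure 1. A *request* asks for a small star of at least a given size.

> **Complete**
>
> **input** The fractional packing, the plan, and the selection rules.
>
> **returns** Vertex-disjoint stars of sizes $c_1,\dots,c_p$.
>
> **begin**
>
> 1. Run the experiment. Independently put each free vertex $v$ in $H$ with probability $(1-\varepsilon)\bar h_v/F_v$, in $B$ with probability $(1-10\varepsilon)\bar b_v/F_v$, and otherwise in neither. Discard the arcs of medium stars.
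> 2. Every picked configuration makes a request of its size. With probability $\varepsilon$ it is *dissolved*: its arcs are discarded and its request becomes *spare*. The request of a unit configuration that was not kept is also spare.
> 3. Every unpinned small star makes a spare request of its size, with probability $1-t'$ if it is a unit star and $1-t$ otherwise.
> 4. Cancel each request independently with probability $\varepsilon^3$, discarding its arcs.
> 5. **if** the event $\mathcal G$ defined below fails, **return** any packing.
> 6. Give each request a distinct small star of at least the requested size. Place the fixed stars and the stars of non-spare requests at their centers, with their remaining kept arcs.
> 7. Take spare requests until their total size reaches $|H|$. Place their stars at distinct random vertices of $H$.
> 8. Place all other stars at distinct random unused vertices outside $B$.
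> 9. Assign the unused vertices to the open slots by a maximum weight matching, and **return** the packing.
>
> **end** Complete

**Fig. 1.** Algorithm Complete.

Let $o'_v$ be the number of own slots of $v$ after Step 4. It is zero if the configuration of $v$ was dissolved or cancelled. Put $\theta_v=(\bar s_v-\bar h_v)/\bar o_v\in[0,1]$, with $\theta_v=0$ if $\bar o_v=0$.

The event $\mathcal G$ says that the following hold after Step 4.

- **(G1)** For every $c$, at most $R(c)$ requests have size at least $c$.
- **(G2)** No large star has more kept arcs than its size.
- **(G3)** Each of the following is within $\varepsilon^3n$ of its mean: $|H|$, $|B|$, $\sum_v\theta_vo'_v$, the number of remaining kept arcs, the total size of the requests, and the total size of the spare requests.

Let $\zeta_v$ be the size of the configuration picked by $v$, or zero if there is none.

**LEMMA 10.** *Let $Y$ be a linear combination, with coefficients in $[-1,1]$, of the numbers $o'_v$ and the indicators of $v\in H$, of $v\in B$, and of the remaining kept arcs. Then $\operatorname{Var}Y=O(\kappa n)$. Conditioning on the pick of one vertex preserves this bound and changes the mean by $O(\kappa)$. Moreover, $\mathcal G$ fails with probability $O(\varepsilon)$, also under such conditioning.*

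PROOF. Group the random choices by vertex, including the coins that dissolve or cancel the configuration picked there. These groups are independent.

Resample the choices of $v$, so that $\zeta_v$ becomes $\tilde\zeta_v$. A selection can change only at $v$ and at the leaves of its old and new configurations. Each changed selection affects at most two arcs. Each of these arcs affects only the quantities at its ends, by $O(1)$. Thus $Y$ changes by $O(1+\zeta_v+\tilde\zeta_v)$.

The Efron–Stein inequality [4] bounds the variance by half the sum of the expected squared changes. Hence
$$\operatorname{Var}Y=O\Big(n+\sum_v\mathbb E\,\zeta_v^2\Big)=O(\kappa n).$$
The conditional statements follow in the same way. The argument also applies to the two request totals, once we include the coins of Step 3.

By Chebyshev's inequality, (G3) fails with probability $O(\kappa/(\varepsilon^6n))=O(\varepsilon)$. A large star keeps at most $\rho c_i$ arcs in expectation, and there are at most $1/\eta$ large stars. So (G2) fails with probability $O(\kappa/(\eta^3n))=O(\eta)$.

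If $R(c)\le\varepsilon^{-7}$, all the small stars of size at least $c$ are pinned, and (G1) surely holds for $c$. Otherwise the number of requests of size at least $c$ is a sum of independent indicators. Its mean is at most $(1-\varepsilon^3)R(c)+1$, even under the conditioning. By the Chernoff bound, (G1) fails with probability at most $\sum_{R>\varepsilon^{-7}}e^{-\varepsilon^6R/4}=O(\varepsilon)$. □

**THEOREM 11.** *For every fixed $\varepsilon>0$, metric* MAXIMUM CAPACITATED STAR PACKING *has a randomized polynomial time algorithm that returns a packing of expected weight at least $(\rho-\varepsilon)OPT$.*

PROOF. It suffices to show that Complete achieves $(\rho-O(\varepsilon))OPT$ for the correct guess.

*Feasibility.* Assume $\mathcal G$. By (G1) and (G2), Step 6 can be carried out. The pinned stars have total size at most $\varepsilon^{-7}\kappa\le\varepsilon^5n$. So the expected total size of the spare requests is
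$$m_0-(1-\varepsilon)W-O(\varepsilon^3n).$$
By Lemma 9(iv) and $m_0\ge\varepsilon n$, this is at least $\mathbb E|H|+\varepsilon^2n-O(\varepsilon^3n)$. Hence Step 7 can be carried out. It uses at most $|H|$ stars.

We count only some of the open slots. A small star is counted with its requested size, and is not counted at all if it serves no request. The last request taken in Step 7 is truncated, so that exactly $|H|$ slots are counted in that step. Let $o_v$ be the number of counted open slots at $v$, and let $Q=\sum_vo_v$. By (G3),
$$Q\ge m-k-O(\varepsilon^3n).$$

Let $o''_v$ be the number of counted slots placed at $v$ in Step 7. Given Steps 1–4, its mean is the indicator of $v\in H$. When $\mathcal G$ fails, we define $o''_v$ to be this indicator. Put
$$s_v=(1-10\varepsilon)(\theta_vo'_v+o''_v).$$
Then $s_v\le o_v$ on $\mathcal G$, and
$$(1-O(\varepsilon))\bar s_v\le\mathbb E\,s_v\le(1-10\varepsilon)\bar s_v,\qquad\Pr(v\in B)=(1-10\varepsilon)\bar b_v .\tag{8}$$
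Write $|s|=\sum_vs_v$. Lemma 9(ii), (G3), and $\delta m>n/9$ imply
$$Q-|s|-|B|\ge\varepsilon n\qquad\text{on }\mathcal G.\tag{9}$$

Before Step 8, the number of unused vertices is at least $Q$ plus the number of stars still to be placed. By (9), Step 8 can be carried out. Given Steps 1–4, it puts at most $m/(\varepsilon n)\le1/\varepsilon$ slots at any vertex in expectation.

*The matching.* Let $U$ be the set of unused vertices after Step 8. It contains $B$, and $|U|\ge Q$. Consider the following fractional assignment. Each vertex $v$ spreads $s_v$ of its slots uniformly over $U\setminus B$. Each vertex of $B$ is spread over the remaining counted slots, in proportion to $o_z-s_z$. This assignment is feasible by (9). Bipartite matching is integral, so Step 9 gains at least
$$\frac1{|U\setminus B|}\sum_{z\in U\setminus B}\ \sum_vs_vw(v,z)+\sum_z\frac{o_z-s_z}{Q-|s|}\sum_{v\in B}w(v,z).\tag{10}$$
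Both denominators are at least $\varepsilon n$.

The two distributions of $z$ in (10) depend on $s$ and $B$. We next show that this dependence costs little. Let $b$ be the indicator vector of $B$. For $\xi\in\{s,b\}$ write
$$\sum_v\xi_vw(v,z)=\sum_v(\mathbb E\xi_v)\,w(v,z)+\sum_v(\xi_v-\mathbb E\xi_v)\,r_v+E_\xi(z),\tag{11}$$
where
$$E_\xi(z)=\sum_v(\xi_v-\mathbb E\xi_v)\big(w(v,z)-r_v\big).$$
The triangle inequality gives $|w(v,z)-r_v|\le r_z$. So Lemma 10 yields
$$\mathbb E|E_\xi(z)|=O(\sqrt{\kappa n})\,r_z=O(\varepsilon^6n)\,r_z.$$
For $\xi=s$ we must also account for Step 7. It samples without replacement, so its contribution to the variance is at most $r_z^2$ times the sum of the squared sizes, which is $O(\kappa n)r_z^2$. For $\xi=b$ the bound remains true when we condition on the pick of $z$.

The fractional assignment of stars to centers is a convex combination of integral ones. Hence Lemma 1 gives
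$$\sum_v(\mathbb E\zeta_v)\,r_v+\sum_{i\text{ fixed}}c_ir_{u_i}\le3\,OPT.\tag{12}$$
Given Steps 1–4 and $\mathcal G$, the mean of $o_z$ is at most $\zeta_z+2/\varepsilon$ for $z\in V'$, and $o_{u_i}\le c_i$ for a fixed star $i$. By (12) and Lemma 1, the terms $E_\xi$ therefore lower the expectation of (10) by at most
$$\frac1{\varepsilon n}\sum_z\mathbb E\Big[\mathbf 1_{\mathcal G}\big(|E_s(z)|+o_z|E_b(z)|\big)\Big]=O(\varepsilon^4)\,OPT.\tag{13}$$

*The failure event.* The middle term of (11) does not depend on $z$, and it has mean zero. We must bound the loss from restricting it, and the weight of the kept arcs, to $\mathcal G$.

Let $n_i$ be the number of arcs kept by a large star $i$. The sum of $\sum_v(s_v+b_v)r_v$ and the weight of the remaining kept arcs is at most
$$O\Big(\sum_v(1+\zeta_v)r_v+\sum_{i\text{ large}}n_ir_{u_i}\Big).$$
By Lemma 10, $\mathcal G$ fails with probability $O(\varepsilon)$ given any one pick. Also
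$$\mathbb E\max\{0,n_i-c_i\}=O(\sqrt{\kappa n})=O(\varepsilon)c_i.$$
With (12) and Lemma 1, the failure of $\mathcal G$ thus costs $O(\varepsilon)OPT$.

*Conclusion.* Each arc outside the medium stars remains kept after Step 4 with probability at least $(1-O(\varepsilon))k_a$. Combining this with (8), (10), (11), and (13), the expected weight of the packing is at least
$$(1-O(\varepsilon))\Big[\sum_ak_aw(a)+\min_z\sum_v\bar s_vw(v,z)+\min_{z'}\sum_v\bar b_vw(v,z')\Big]-O(\varepsilon)OPT,$$
where the first sum omits the arcs of medium stars. By Lemma 9(i), the bracket is at least $\rho\,LP\ge\rho(1-2\varepsilon)OPT$. □

## 5. The Bound Is Tight

We use the following form of Feige's theorem [5, proof of Theorem 5.3]. For every $\varepsilon'>0$, given an integer $k$ and a family of sets of size $N/k$ in a universe of $N$ elements, it is NP-hard to distinguish between these two cases:

- (a) Some $k$ sets partition the universe.
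- (b) Any $k$ sets cover at most $(1-1/e+\varepsilon')N$ elements.

**THEOREM 12.** *For every $\varepsilon>0$, metric* MAXIMUM CAPACITATED STAR PACKING *has no polynomial time $(\rho+\varepsilon)$-approximation unless* P = NP, *and no randomized one unless* NP = RP.

PROOF. Take a coverage instance with $M\ge k$ sets and $\varepsilon'<\varepsilon/(2e)$. Create a vertex for each set and $J=\lceil8M/\varepsilon\rceil$ vertices for each element. Let
$$\beta=1-\frac1{2\rho}=0.3489\ldots.$$
An edge between a set and a copy of an element has weight 1 if the set contains the element, and weight $\beta$ otherwise. Every other edge has weight $1-\beta$. Each triangle has an edge of weight $1-\beta$, and $\frac13\le\beta\le\frac12$. It follows that the triangle inequality holds.

There are $k$ stars of size $JN/k$, except that one of them has $M-k$ additional leaves. In case (a), centering the stars at the sets of the partition gives $OPT\ge JN$.

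Consider any packing. Suppose that $tk$ of its centers are sets, and that these sets cover $(1-e^{-t}+\Delta)N$ elements. Allowing weight 1 for the additional leaves and for the leaves that are sets, the weight of the packing is at most
$$JN\big[t\beta+(1-t)(1-\beta)+(1-\beta)(1-e^{-t}+\Delta)\big]+2M=JN\,\frac{2-\gamma t-e^{-t}+\Delta}{2\rho}+2M .$$
The function $2-\gamma t-e^{-t}$ is maximized at $t=\rho$, where its value is $2\rho^2$. So the weight is at most
$$JN\Big(\rho+\frac{\Delta}{2\rho}+\frac\varepsilon4\Big).$$

In case (a), a $(\rho+\varepsilon)$-approximation therefore yields $tk$ sets with $\Delta\ge\varepsilon/2$. This remains true if $\beta$ is replaced by a sufficiently close rational number. Add $(1-t)k$ further sets greedily. Since $k$ sets cover the universe, each step covers at least a $1/k$ fraction of the uncovered elements. The fraction finally left uncovered is at most
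$$(e^{-t}-\varepsilon/2)\,e^{-(1-t)}\le\frac1e-\frac\varepsilon{2e}.$$
In case (b) no such $k$ sets exist, so we can distinguish the two cases.

A randomized algorithm with expected ratio $\rho+\varepsilon$ achieves ratio $\rho+\varepsilon/2$ with probability at least $\varepsilon/2$. The same argument, with $\varepsilon/2$ in place of $\varepsilon$, then gives a test with one-sided error. □
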